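# Lower Bounds for Agnostic Learning of Disjunctions by Local Relaxations and Example-Defined Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi, Blum and Sheffet [1] learn disjunctions over $\{0,1\}^n$ in polynomial time, under any distribution, to error $O(n^{1/3+\alpha}\cdot\mathsf{OPT})+\epsilon$. We prove unconditional limits on two restricted families of methods, each of which reaches the exponent $1/3$.

Any improper learner can be used to certify that randomly labeled data has no good disjunction. Our main result is that the Sherali–Adams hierarchy, at any fixed level, loses a polynomial factor in this task, however large a polynomial number of examples it receives. For all constants $t,C$ and infinitely many $n$, we construct $n^C$ examples such that *every* labeling of them has a level-$t$ solution of error

$$n^{-\Omega(1/(tC)^2)}.$$

Second, we consider weak hypotheses that are determined by a few training examples and a few extra bits. On homogeneous distributions, the exponent $1/3$ is exactly optimal for such hypotheses. For $k$-of-$r$ functions they already fail at $\mathsf{OPT}=n^{-1+\alpha}$.

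## 1 Introduction

A disjunction that labels all examples correctly is easy to find. The situation changes once a small fraction $\mathsf{OPT}$ of the labels may disagree with the best disjunction. One then asks for a hypothesis of error $\rho\cdot\mathsf{OPT}+\epsilon$, with the ratio $\rho$ as small as possible. Peleg [14] obtained $\rho=\tilde O(\sqrt n)$. Awasthi, Blum and Sheffet [1] obtained $O(n^{1/3+\alpha})$ with an improper learner, and Chlamtáč, Makarychev and Vakilian [4] later reached $\tilde O(n^{1/3})$ with a proper one. Ratio 1 is attainable in time $2^{\tilde O(n^{1/3})}$ for constant $\epsilon$ [2, 8].

Known lower bounds say little about how much further an improper learner can go. The NP-hardness result of [10] restricts the output to be a halfspace. The conditional $n^{1/4-\epsilon}$ hardness of Red-Blue Set Cover [3, 4] concerns proper learners, and an improper learner could simply memorize the hard instances. The lower bounds of [6, 9] allow arbitrary hypotheses, but they use instances with $\mathsf{OPT}$ close to $1/2$ and so do not exclude even $\rho=2$. Lower bounds for correlational queries [11] do not cover algorithms that adapt to the data as [1] does.

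In this work we study two features of the algorithm of [1]. Its analysis is local, in that it reasons about the target on a bounded number of examples at a time. Its weak hypotheses are example-defined, in that each is specified by one training example, a threshold and a variable. We show that the first feature, formalized by the Sherali–Adams hierarchy, forces a polynomial ratio. The second forces the exponent $1/3$ itself. Neither statement is a hardness result for unrestricted polynomial-time learners.

### 1.1 Our Results

We use the standard link between improper learning and refutation [12, 21]. Suppose a learner reaches error $\rho\cdot\mathsf{OPT}+1/8$ from $m/10$ examples, and run it on the uniform distribution over $m$ labeled points. If $\mathsf{OPT}\le 1/(8\rho)$, it finds a hypothesis of error at most $1/4$. If the labels are random it cannot, since it has seen at most a tenth of them. Its failure is therefore a randomized certificate that $\mathsf{OPT}>1/(8\rho)$.

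We ask whether the Sherali–Adams hierarchy [16] can supply such certificates. A *level-$t$ solution with error $\eta$* is a consistent family of distributions over disjunctions, one for each set of $t$ examples, under which the error is at most $\eta$ (Definition 3). Level 2 already matches [1]: given any $n^4$ randomly labeled examples, it rules out $\eta=\Omega(1/(n^{1/3}\log n))$ (Proposition 8). Our main theorem shows that no constant level and no polynomial sample size make the ratio subpolynomial.

**Theorem 1** *Let $t,C\ge1$ be integers, let $q\ge4$ be a prime power, and put $d=6t^2(6C+1)^2$ and $n=q^{2d}$. There is an explicit set of $n^C$ distinct examples in $\{0,1\}^n$ such that every labeling of them has a level-$t$ solution with error*

$$10C/q=10C\cdot n^{-1/(2d)}.$$

For $C\ge2$ and random labels, every true disjunction has error $1/2-o(1)$ with high probability. To our knowledge, this is the first polynomial integrality gap for the problem that holds for random labels at every polynomial sample size. The parameters may also grow. For $\epsilon<1/4$, taking $t=C\approx(\log n)^{\epsilon}$ gives superpolynomially many examples and a gap of $2^{\Omega(\log^{1-4\epsilon}n)}$.

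Our second result concerns the hypotheses. An *$s$-example scheme* is any map, efficient or not, from $s$ labeled examples and $s$ extra bits to a possibly randomized hypothesis. Its hypotheses on a distribution are those it returns when the examples are chosen, in any way, from the support. We call a labeled distribution *homogeneous* if:

- the two labels are equally likely;
- all examples have the same number of 1s;
- all variables that are ever 1 have one common density, the same under both labels.

A large sample from such a distribution is a sparse instance in the sense of [1]. So by Lemma 4 of [1], one example and $O(\log n)$ bits describe a weak hypothesis whenever $\mathsf{OPT}<n^{-1/3-\alpha}$.

**Theorem 2** *Fix $0<\alpha<1/3$, let $n$ be sufficiently large, and put $s=\lfloor n^{\alpha/5}\rfloor$. For every $s$-example scheme there are homogeneous distributions with deterministic labels, of each of the following two kinds, on which all hypotheses of the scheme have error at least $1/2-2^{-s}$:*

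*(a) some disjunction has error at most $n^{-1/3+\alpha}$;*

*(b) some $k$-of-$r$ function has error at most $n^{-1+\alpha}$.*

The authors of [1] ask about weak learning of disjunctions at $\mathsf{OPT}=n^{-1/4}$, and of $k$-of-$r$ functions at $\mathsf{OPT}=n^{-0.99}$. By Theorem 2, hypotheses defined by a few examples achieve neither.

The idea behind Theorem 1 is as follows. Variables are the points of a quadratic space over $\mathbb F_q$. Examples and the target are maximal isotropic subspaces. Two random such subspaces, conditioned to meet in even dimension, almost always meet trivially, so the disjunction is false. Conditioned on odd dimension they always share a point, so it is true. Yet the size of the intersection has the same low-order moments in both cases. We take this phenomenon from Poonen and Rains [15], where it arises in a model for Selmer groups.

As a result, the inclusion–exclusion series for the probability of missing an example looks like $1-1+1-1+\cdots$. We cut this series off after an even or an odd term, choosing separately for each example according to its label. No true distribution behaves this way. We show, however, that the resulting signed measure is nonnegative on any $t$ examples, provided the examples have small pairwise intersections.

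Theorem 2 uses more familiar tools: a dual polynomial for OR in the style of Špalek [19], and Sherstov's pattern matrices [17]. Dagan and Feldman [5] used related moment matching against non-adaptive statistical queries. Here the hypothesis may depend on examples, so we need a tail bound strong enough for a union bound over all of them. At error $\eta$, the construction spends three factors of about $1/\eta$ in the number of variables. One hides the label, one equalizes the densities, and one ensures that a few examples reveal little about the target.

Section 2 fixes notation. Sections 3 and 4 prove Theorems 1 and 2, and Section 5 lists open problems.

## 2 Notation and Preliminaries

Labels are 0 (negative) and 1 (positive), and logarithms are in base 2. We identify an example $x$ with its set of 1s. We identify a monotone disjunction with its set $S$ of variables, so that it predicts 1 exactly when $S\cap x\ne\emptyset$. Our constructions use no negated variables, and they remain valid if these are allowed.

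**Definition 3** *Let $X$ be a set of labeled examples. A* level-$t$ solution with error $\eta$ *assigns to each $T\subseteq X$ with $|T|\le t$ a probability distribution $P_T$ over subsets $S$ of $\bigcup_{x\in T}x$, subject to two conditions.*

1. *Any two of the distributions have the same marginal on the variables they share.*
2. *Let $|T|<t$, and condition on any outcome of $P_T$ of positive probability. Then the probability under $P_{T\cup\{x\}}$ that $S$ misclassifies $x$, averaged over $x\in X$, is at most $\eta$.*

A true disjunction of error at most $\eta$ gives a solution at every level. This is a strong form of the hierarchy, since each $P_T$ covers *all* variables of $t$ examples. In our construction that is about $t\sqrt n$ variables.

We use two standard facts. The first is Möbius inversion for subspaces over $\mathbb F_q$ [20, Section 3.10]. For subspaces $S$ and $K\subseteq L$,

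$$\mathbf 1[S\cap L=K]=\sum_{K\subseteq K'\subseteq L}(-1)^{j}q^{\binom j2}\,\mathbf 1[K'\subseteq S],\qquad j=\dim K'-\dim K. \tag{1}$$

The second is Bonami's inequality [13, Chapter 9]. For a real function $F$ on the uniform Boolean cube and $p\ge2$,

$$\|F\|_p^2\le\sum_T(p-1)^{|T|}\hat F(T)^2. \tag{2}$$

## 3 Proof of Theorem 1

Put $D=2C$ and $H=t(3D+1)$, so that $d=6H^2$.

### 3.1 The Examples

View $V=\mathbb F_{q^d}\times\mathbb F_{q^d}$ as a space of dimension $2d$ over $\mathbb F_q$. Its $n$ points are the variables. Let $Q(v,w)=\mathrm{Tr}(vw)$, where $\mathrm{Tr}$ is the trace to $\mathbb F_q$. The bilinear form $Q(z+z')-Q(z)-Q(z')$ is nondegenerate. A subspace is *isotropic* if $Q$ vanishes on it.

We use the alternating maps of Delsarte and Goethals [7]. For $a\in(\mathbb F_{q^d})^D$, let

$$f_a(v)=\sum_{i=1}^D\Big(a_iv^{q^i}-(a_iv)^{q^{-i}}\Big),\qquad L_a=\{(v,f_a(v)):v\in\mathbb F_{q^d}\}.$$

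Here the exponent $q^{-i}$ denotes the inverse of the map $v\mapsto v^{q^i}$. Let $\mathcal L$ be the family of all the $L_a$. The examples are the sets $L\setminus\{0\}$ for $L\in\mathcal L$.

**Lemma 4** *The family $\mathcal L$ consists of $q^{dD}=n^C$ isotropic subspaces of dimension $d$. Any two of them meet in dimension at most $2D$. Each nonzero point lies in at most a $q^{1-d}$ fraction of them.*

**Proof:** Isotropy holds because $\mathrm{Tr}(v(a_iv)^{q^{-i}})=\mathrm{Tr}(v^{q^i}a_iv)$. For $a\ne a'$, the intersection $L_a\cap L_{a'}$ is isomorphic to the kernel of $f_{a-a'}$. Raising $f_{a-a'}$ to the power $q^D$ gives a nonzero polynomial of degree at most $q^{2D}$, so this kernel has dimension at most $2D<d$.

For the last claim, fix $v\ne0$, $w$ and $a_2,\dots,a_D$. The $q$-th power of the equation $f_a(v)=w$ has degree $q$ in $a_1$, so it has at most $q$ solutions. Nonzero points with $v=0$ lie in no $L_a$. ■

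Each $L\in\mathcal L$ equals $L^\perp$. Hence $L\cap W^\perp=(L+W)^\perp$ for every subspace $W$, and for uniform $z\in L$,

$$\Pr[z\perp W]=q^{\dim(W\cap L)-\dim W}. \tag{3}$$

### 3.2 A Signed Measure

Fix any labeling. Set $J_L=3D$ if $L$ is negative and $J_L=3D+1$ if $L$ is positive. Since $D$ is even, the parity of $J_L$ is the label of $L$. Call a subspace $U$ *legal* if $\dim(U\cap L)\le J_L$ for all $L\in\mathcal L$. With $\beta=1-2/q$, define

$$\mu(U)=\begin{cases}\prod_{i=1}^{\dim U}\beta q^{\,i-d}&\text{if $U$ is isotropic and legal,}\\[2pt] 0&\text{otherwise.}\end{cases}$$

By downward induction on dimension, there are unique real weights $\omega(S)$ on the subspaces of $V$ such that $\sum_{S\supseteq U}\omega(S)=\mu(U)$ for all $U$. They sum to $\mu(0)=1$.

Let $P_T$ be the marginal of $\omega$ on the variables of the examples in $T$. All the $P_T$ come from one signed measure, so they are consistent. It remains to show that they are nonnegative and have small error.

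Fix distinct $L_1,\dots,L_{t'}\in\mathcal L$ with $t'\le t$, and subspaces $K_i\subseteq L_i$. Write $\kappa_i=\dim K_i$, $U=\sum_iK_i$ and $u=\dim U$. Let $P(K_1,\dots,K_{t'})$ be the total weight of the subspaces $S$ with $S\cap L_i=K_i$ for all $i$. By (1),

$$P(K_1,\dots,K_{t'})=\sum_{K_i\subseteq K_i'\subseteq L_i}\ \mu\Big(\sum_iK_i'\Big)\prod_i(-1)^{j_i}q^{\binom{j_i}2},\qquad j_i=\dim K_i'-\kappa_i. \tag{4}$$

If $\mu(U)=0$, every term of (4) vanishes. If $U\cap L_i\neq K_i$ for some $i$, no subspace $S$ has the required intersections. In both cases $P=0$. We call the tuple *closed* if neither case occurs.

The value of (4) on closed tuples is governed by the numbers

$$\tau_j=\prod_{i=1}^j\frac{\beta}{1-q^{-i}},\qquad A(h)=\sum_{j=0}^h(-1)^j\tau_j .$$

**Lemma 5** *We have $1/q\le A(h)\le1$ for all $h\ge0$. Moreover, $A(h)\le(h+1)/q$ for odd $h$, and $A(h)\ge1-h/q$ for even $h$.*

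**Proof:** Each factor $\beta/(1-q^{-i})$ lies in $[1-2/q,\,1-1/q]$. So the sequence $\tau_j$ decreases from $\tau_0=1$, each step is at most $2/q$, and the first step is at least $1/q$. All the claims follow by pairing consecutive terms. ■

### 3.3 Nonnegativity

Fix a closed tuple. By legality, only terms with $j_i\le J_{L_i}-\kappa_i$ for all $i$ contribute to (4). Fix such numbers $j_i$ and let $j=\sum_i j_i$. Then $u+j\le H$.

Consider sequences $z_1,\dots,z_j$ in which the first $j_1$ vectors come from $L_1$, the next $j_2$ from $L_2$, and so on. Let $L_{i(\ell)}$ be the source of $z_\ell$, and put $W_\ell=U+\langle z_1,\dots,z_\ell\rangle$.

Say that $z_\ell$ *hits* $L\in\mathcal L$ if $L\ne L_{i(\ell)}$ and $z_\ell\in L+W_{\ell-1}$. Adding $z_\ell$ raises the dimension of the intersection with $L$ by at most one. It can do so only if $L$ is the source of $z_\ell$ or is hit by it.

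Call $L$ *exposed* if it is one of the $L_i$ or if $\dim(U\cap L)>2D$. Call the sequence *good* if:

1. its vectors are linearly independent modulo $U$;
2. no exposed $L$ is hit;
3. no $L$ is hit more than $D$ times.

Prefixes of good sequences are good.

**Lemma 6** *For a good sequence, $W_j$ is legal and $\dim(W_j\cap L_i)=\kappa_i+j_i$ for all $i$. A uniformly random sequence fails to be good with probability at most $\delta=q^{2H^2-d}$.*

**Proof:** Conditions 1 and 2 give the stated dimensions, which are at most $J_{L_i}$. For any other exposed $L$ we have $W_j\cap L=U\cap L$, and $U$ is legal. For unexposed $L$, the intersection has dimension at most $2D+D\le J_L$. So $W_j$ is legal.

We now bound the failure probabilities, using $2D+2\le H$. Condition 1 fails with probability at most $Hq^{H-d}$.

For $L\ne L_{i(\ell)}$, the space $L+W_{\ell-1}$ is a union of at most $q^H$ cosets of $L$. By Lemma 4, each coset contains at most $q^{2D}$ points of $L_{i(\ell)}$. So, given the earlier vectors, $z_\ell$ hits $L$ with probability at most $\xi=q^{H+2D-d}$.

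Any $2D+1$ independent vectors of $U$ lie in at most one member of $\mathcal L$. Hence at most $t+q^{H(2D+1)}$ members are exposed, and condition 2 fails with probability at most

$$2q^{H(2D+1)}\cdot H\xi\le 2Hq^{H^2+H-d}.$$

Condition 3 fails with probability at most

$$q^{dD}\,2^H\xi^{D+1}=2^Hq^{(D+1)(H+2D)-d}\le2^Hq^{H^2-d}.$$

The three bounds sum to at most $\delta$. ■

**Lemma 7** *For every closed tuple,*

$$\Big|\frac{P(K_1,\dots,K_{t'})}{\mu(U)}-\prod_iA(J_{L_i}-\kappa_i)\Big|\le q^{-t-2}.$$

**Proof:** Fix $(j_i)$ as above. Each $K_i'$ has $q^{j_i\kappa_i}|GL_{j_i}(\mathbb F_q)|$ ordered bases modulo $K_i$. So the terms of (4) with these dimensions, divided by $\mu(U)$, sum to

$$(-1)^j\,Z\,\prod_i\frac{q^{\binom{j_i}2}}{q^{j_i\kappa_i}|GL_{j_i}(\mathbb F_q)|},\qquad\text{where } Z=\sum_{z_1,\dots,z_j}\frac{\mu(W_j)}{\mu(U)}. \tag{5}$$

The sum defining $Z$ runs over the sequences in which, for each $i$, the vectors from $L_i$ are independent modulo $K_i$. It includes all good sequences.

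*Sequences that are not good.* Given such a sequence, choose a maximal subsequence $z_I$ that is independent modulo $U$. We claim that $z_I$ is not good either. This is clear if it is the whole sequence. Otherwise it omits a vector from some $L_i$. Together with $U$ it still spans $W_j$, which meets $L_i$ in dimension at least $\kappa_i+j_i$. This is more than Lemma 6 allows for a good $z_I$.

There are at most $2^H$ choices of $I$. By Lemma 6 there are then at most $\delta q^{d|I|}$ choices of $z_I$. The omitted vectors lie in $W_j$, which leaves at most $q^{H^2}$ choices for them. Finally, $\mu(W_j)/\mu(U)\le q^{H^2-d|I|}$. So these sequences contribute at most $2^Hq^{2H^2}\delta$ to $Z$.

*Good sequences.* Let $g_\ell$ be the probability that a random prefix $z_1,\dots,z_\ell$ is good and $W_\ell$ is isotropic. Good sequences span legal subspaces, so their contribution to $Z$ is exactly

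$$g_j\,\beta^j\prod_{\ell=1}^jq^{u+\ell}.$$

Let $e_\ell$ be $\kappa_{i(\ell)}$ plus the number of earlier vectors with the same source as $z_\ell$. After a good prefix, $\dim(W_{\ell-1}\cap L_{i(\ell)})=e_\ell$. Since $Q(z_\ell)=0$, isotropy is preserved exactly when $z_\ell\perp W_{\ell-1}$. By (3), this has probability $\rho_\ell=q^{e_\ell-(u+\ell-1)}\le1$. Hence

$$g_{\ell-1}\rho_\ell-\delta\le g_\ell\le g_{\ell-1}\rho_\ell,$$

and so $|g_j-\prod_\ell\rho_\ell|\le H\delta$. The contribution of the good sequences is therefore within $Hq^{H^2}\delta$ of

$$\beta^j\prod_\ell q^{e_\ell+1}=\beta^j\prod_iq^{j_i\kappa_i+j_i(j_i+1)/2}.$$

Substitute this value for $Z$ in (5). Since $|GL_h(\mathbb F_q)|=q^{h^2}\prod_{i=1}^h(1-q^{-i})$, the result is $\prod_i(-1)^{j_i}\tau_{j_i}$. Summing over $(j_i)$ gives $\prod_iA(J_{L_i}-\kappa_i)$.

The product in (5) is at most 1, and there are at most $(3D+2)^t\le2^H$ choices of $(j_i)$. So the total error is at most

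$$2^H\big(2^Hq^{2H^2}+Hq^{H^2}\big)\delta\le q^{5H^2-d}=q^{-H^2}\le q^{-t-2}.\qquad ■$$

**Proof of Theorem 1:** By Lemma 5, the product in Lemma 7 is at least $q^{-t}$. So every closed tuple has positive weight, and each $P_T$ is a probability distribution.

For the error, condition on a closed tuple $(K_1,\dots,K_{t'})$ with $t'<t$. Let $L$ be any further example with $L\cap U=0$. Appending the subspace $0\subseteq L$ gives another closed tuple, with the same $U$. Applying Lemma 7 to both tuples shows that the conditional probability of $S\cap L=0$ is within $1/q$ of $A(J_L)$.

If $L$ is positive, then $J_L=6C+1$ is odd and $A(J_L)\le(6C+2)/q$. If $L$ is negative, then $J_L=6C$ is even and $A(J_L)\ge1-6C/q$. In either case $L$ is misclassified with conditional probability at most $(6C+3)/q$.

By Lemma 4, the examples that meet $U$ or are among the $L_i$ form a fraction at most $q^{H+1-d}+tq^{-d}\le1/q$ of all examples. The average error is thus at most $(6C+4)/q\le10C/q$. ■

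### 3.4 Level Two Reaches the Exponent 1/3

We now check that Definition 3 captures the known guarantee. The argument is that of [1], with the bucketing and rounding of [4].

**Proposition 8** *There is a constant $c>0$ with the following property. Give any $m\ge n^4$ examples independent uniform labels. With probability $1-o(1)$, there is no level-2 solution with error $\eta=c/(n^{1/3}\log n)$.*

**Proof:** Let $\Lambda=\lceil\log(20n)\rceil$. For $p=1/2,1/4,\dots,2^{-\Lambda}$ in turn, do the following.

1. Discard the examples that contain more than $40\Lambda np$ remaining variables. Let $X_p$ be the examples left.
2. Remove the set $G_p$ of remaining variables that occur in more than $pm$ examples of $X_p$.

When step $p$ begins, each remaining variable occurs in at most $2pm$ remaining examples. So the step discards at most $m/(20\Lambda)$ examples. The variables never removed touch at most $m/20$ survivors. Thus at least $0.9m$ examples survive and lie inside $\bigcup_pG_p$.

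This process ignores the labels. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ at least $0.4m$ of those examples are positive, and the following holds:

$(*)$ For every $p$ and every disjunction, the numbers of positive and negative examples of $X_p$ satisfying it differ by at most $2\sqrt{mn}=o(pm)$.

Suppose a solution exists. Then for some $p$, the sum of $\Pr[S\cap x\cap G_p\ne\emptyset]$ over positive $x\in X_p$ is at least $0.3m/\Lambda$. Restrict attention to $X_p$ and $G_p$. Below, $x$ ranges over positive examples and $e,e'$ over negative ones. By $(*)$, each variable lies in at least $pm/3$ negative examples, so

$$\sum_{x,e}\Pr[S\cap x\cap e\ne\emptyset]\ge \frac{pm^2}{10\Lambda}.$$

Let $z_e$ be the probability that $S$ meets $e$, and $z_{ee'}$ the probability that it meets both $e$ and $e'$. Definition 3 gives $\sum z_e\le\eta m$ and $\sum z_{ee'}\le\eta^2m^2$. When $z_e>0$, form a random disjunction $h_e$ by including each $v\in e$ independently with probability $\Pr[v\in S]/z_e$.

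The disjunction $h_e$ accepts $x$ with probability at least $\Pr[S\cap x\cap e\ne\emptyset]/(2z_e)$. It accepts $e'$ with probability at most

$$\min\{1,\ |e\cap e'|z_{ee'}/z_e\}\le\sqrt{|e\cap e'|z_{ee'}/z_e}.$$

Now sum over $e$ with weights $z_e$. The expected number of accepted positives totals at least $pm^2/(20\Lambda)$. Since $\sum_{e'}|e\cap e'|\le80\Lambda np^2m$, Cauchy–Schwarz bounds the corresponding total for negatives by $pm^2\sqrt{80\Lambda n\eta^3}$. For small $c$, this is at most $pm^2/(40\Lambda)$. So some disjunction accepts at least $pm/(40\Lambda\eta)\ge pm$ more positives than negatives, contradicting $(*)$. ■

## 4 Proof of Theorem 2

### 4.1 Hiding the Label

**Lemma 9** *For every $s\ge1$ and odd $b\ge1$, there are distributions $\nu_0$ and $\nu_1$ on the even and odd integers of $[0,bs^2+1]$, respectively, with the following properties. Their first $s$ moments agree, their mean is at most $2s$, and $\nu_y(y)\ge1-4/b$.*

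**Proof:** Take the $s+2$ nodes $0$, $1$ and $v_j=1+bj^2$ for $1\le j\le s$. The divided-difference weights $\lambda(v)=\prod_{v'\ne v}(v-v')^{-1}$ annihilate all polynomials of degree at most $s$. Their signs alternate along the nodes, as do the parities of the nodes. So the even and odd nodes carry the same total weight $|\lambda|$, and normalizing gives $\nu_0$ and $\nu_1$ with equal first $s$ moments. Also,

$$\frac{|\lambda(v_j)|}{|\lambda(1)|}=\frac1{v_j}\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac1{v_j}\cdot\frac{2(s!)^2}{(s-j)!\,(s+j)!}\le\frac2{v_j}.$$

Hence $v_j$ has mass at most $2/v_j$. These masses sum to at most $4/b$, and the mean of $\nu_0$ is at most $2s$. ■

Let $\sigma_0,\sigma_1$ be distributions on $\{0,1\}^N$ that have disjoint supports and agree on all polynomials of degree at most $s$. Let $G$ be a nonzero finite vector space over $\mathbb F_2$, and let $M=\lceil64N\log n\rceil$. A *key* is a map $\phi:[N]\times[M]\to G$.

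Given a key, generate a labeled string as follows. Draw a uniform label $y$ and a vector $u\sim\sigma_y$. Independently draw uniform $a\in[M]^N$ and uniform $g\in G\setminus\{0\}$. Output the string

$$(a_i,c_i)_{i\le N},\qquad c_i=\phi(i,a_i)+(1-u_i)g .$$

We have $u_i=1$ exactly when $c_i=\phi(i,a_i)$, so the label is a function of the string.

**Lemma 10** *Suppose $M|G|\le n$, and fix an injective encoding of the strings as points of $\{0,1\}^n$. For every $s$-example scheme, there is a key for which all hypotheses of the scheme have error at least $1/2-2^{-s}$.*

**Proof:** Fix a hypothesis, and let $h\in[-1,1]$ be its expected $\pm1$ prediction. Its error is $(1-F)/2$, where

$$F=\tfrac12\big(\mathbb E[h\mid y=1]-\mathbb E[h\mid y=0]\big).$$

We bound the moments of $F$ over a uniform key. Let $F_g$ be the same quantity with $g$ fixed.

Choose a representative of each coset of $\{0,g\}$, and write $\phi(i,a)=\bar\phi(i,a)+\zeta(i,a)g$ with $\bar\phi(i,a)$ a representative. Fix $\bar\phi$. The bits $\zeta(i,a)$ remain independent and uniform. For each $a$, the prediction is a function $h_a$ of $u\oplus\zeta_a$, where $\zeta_a=(\zeta(i,a_i))_i$. Expanding in characters gives

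$$F_g=\sum_{T\subseteq[N]}\psi(T)\,\mathbb E_a\big[\hat h_a(T)\chi_T(\zeta_a)\big],\qquad\psi(T)=\tfrac12\big(\mathbb E_{\sigma_1}\chi_T-\mathbb E_{\sigma_0}\chi_T\big).$$

Here $|\psi(T)|\le1$, and $\psi(T)=0$ for $|T|\le s$.

As a function of $\zeta$, $F_g$ has one character for each pair $(T,a_T)$, with coefficient $\psi(T)M^{-|T|}\,\mathbb E[\hat h_a(T)\mid a_T]$. Take $p=M/16$. By (2), Jensen's inequality and Parseval's identity,

$$\|F_g\|_p^2\le\sum_{|T|>s}(p/M)^{|T|}\,\mathbb E_a\hat h_a(T)^2\le16^{-s}.$$

This holds for every $\bar\phi$ and $g$, so $\|F\|_p\le4^{-s}$. Markov's inequality gives $\Pr_\phi[|F|>2^{-s}]\le2^{-sM/16}$.

There are at most $n^N$ strings. So, over all keys together, the scheme returns at most $2^{s(2+N\log n)}<2^{sM/16}$ hypotheses. A union bound finishes the proof. ■

### 4.2 Disjunctions

Let $|G|=R$ be a power of two with $2n^{1/3-\alpha}\le R<4n^{1/3-\alpha}$. Put $b=2R+1$ and $N=bs^2+1$.

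First draw a weight from $\nu_y$, and then a uniform $u\in\{0,1\}^N$ of that weight. The expectation of a monomial of degree at most $s$ depends only on the first $s$ moments of the weight, so it is the same for both labels. Each bit has mean at most $2s/N<1/R$.

Now mix in the uniform distribution on vectors of parity $y$, with the weight that makes each bit's mean exactly $1/R$. This mixing weight is at most $2/R$ and does not depend on $y$. Call the result $\sigma_y$. Since $N>s$, the two distributions still agree up to degree $s$. Their supports have different parities.

Use one variable for each triple $(i,a,c)\in[N]\times[M]\times G$, equal to 1 when $(a_i,c_i)=(a,c)$. This takes

$$NMR=O(R^3s^4\log n)\le n$$

variables, and we set the others to 0. Every example has $N$ ones. Given $y$ and $a$, the symbol $c_i$ is uniform on $G$, so each variable in use has density $1/(MR)$ under both labels. The distribution is therefore homogeneous.

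The disjunction of the variables $(i,a,\phi(i,a))$ is true exactly when $u\ne0$. It never errs on positive examples, so its error is at most

$$\tfrac12(4/b+2/R)\le2/R\le n^{-1/3+\alpha}.$$

Lemma 10 now gives part (a). ■

### 4.3 $k$-of-$r$ Functions

For thresholds we can write the weight in binary, so that far fewer positions suffice. The device is in the spirit of Sherstov [18].

Let $b$ be the least odd integer that is at least $8n^{1-\alpha}$, and put $\ell=\lceil\log(bs^2+1)\rceil$. Given $y$, let $v_0$ be a draw from $\nu_y$ minus an independent draw from $\nu_0$. Then $v_0$ has mean 0 and parity $y$, and it equals $y$ with probability at least $1-8/b$. Its first $s$ moments do not depend on $y$.

For $j=0,\dots,\ell-1$, choose a block $u^{(j)}\in\{0,1\}^{2s}$ uniformly subject to $|u^{(j)}|-s\equiv v_j\pmod 2$, and set

$$v_{j+1}=\big(v_j-|u^{(j)}|+s\big)/2 .$$

Then $|v_\ell|\le1+s\le2s$. Choose a last block $u^{(\ell)}\in\{0,1\}^{4s}$ uniformly among vectors of weight $2s+v_\ell$. Let $\sigma_y$ be the law of the concatenation $u$, which has length $N=2s\ell+4s$. With $\theta=s(2^\ell-1)+2s2^\ell$, we have

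$$\sum_{j=0}^\ell2^j|u^{(j)}|=\theta+v_0. \tag{6}$$

In particular $u$ determines $y$, so the supports of $\sigma_0$ and $\sigma_1$ are disjoint.

Given $v_0$, the bits outside the last block are $s$-wise independent and unbiased. This is because each of those blocks has this property conditioned on the earlier ones.

Take any polynomial of degree at most $s$ in $u$, and average it over the last block. The result has degree at most $s$ in the other bits and $v_\ell$. Moreover, $v_\ell$ is an affine function of those bits and $v_0$. So the conditional expectation given $v_0$ is a polynomial of degree at most $s$ in $v_0$. Hence $\sigma_0$ and $\sigma_1$ agree up to degree $s$. Also $\mathbb E[v_\ell\mid y]=0$, so all bits of $u$ are unbiased under both labels.

Take $G=\mathbb F_2$. Use the variables $(i,a,c)$ as before, but with $2^j$ copies of each when position $i$ lies in block $j$. This takes at most

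$$12Ms2^\ell=O(bs^4\log^2n)\le n$$

variables. All examples have the same weight, and each variable in use has density $1/(2M)$ under both labels.

By (6), the number of 1s among the copies of the variables $(i,a,\phi(i,a))$ is $\theta+v_0$. The function that is true when at least $\theta+1$ of them are 1 is correct whenever $v_0=y$. Its error is thus at most $8/b\le n^{-1+\alpha}$. Lemma 10 gives part (b). ■

## 5 Future Directions

Theorem 1 leaves a wide gap between the exponent $\Omega(1/(tC)^2)$ and the exponent $1/3$ of Proposition 8. Does the true exponent of the hierarchy tend to zero as the level and the sample size grow? Theorem 2 shows that a matching weak learner would have to build its hypotheses from more than a few examples, for instance from statistics of the whole sample.

We prove that our signed measure is locally nonnegative, but not that it is positive semidefinite. It is open whether a variant of it defeats the sum-of-squares hierarchy.

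Finally, the parity that determines the label in our construction is the same for all examples under any true maximal isotropic target. A construction in which it varied pseudorandomly with both the example and the target would be a route to a polynomial lower bound on the ratio for all efficient statistical query algorithms.
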